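# Optimal Acceleration of Finite Sums from Anonymous Single-Point Gradients via Priced Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated variance reduction minimizes an average of $n$ smooth convex functions at the optimal rate, but it must either recognize the sampled function or evaluate it at two points. The oracle of ordinary stochastic gradient descent (SGD) permits neither. We propose priced-matching accelerated stochastic gradient (PM-ASG), which uses only this oracle. Each new gradient is paired with a stored one, possibly from a different function, and multiplicative prices control the accumulated effect of wrong pairs. When the functions share a minimizer, we determine the minimax complexity to be $\widetilde\Theta(\min\{LR^2/\epsilon,\sqrt{nLR^2/\epsilon}\})$, where $L$ is the smoothness constant and $R$ bounds the initial distance. For arbitrary strongly convex sums with condition number $\kappa$, we attain the optimal rate $\widetilde O((n+\sqrt{n\kappa})\log(1/\epsilon))$ after an additive cost polynomial in $n$ and $\kappa$. The previous bound for this oracle was $\widetilde O(n^2\sqrt\kappa\log(1/\epsilon))$.

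## I. Introduction

Many learning problems amount to minimizing an average of $n$ loss functions. Variance reduction [1] and its accelerated form [2] solve the strongly convex case with $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ gradients, which is essentially optimal [3]. These methods subtract from each new gradient an older gradient of the same function.

The classical SGD oracle gives no way to do this. It takes one point and returns the gradient of a random function, without saying which one. A federated server is in this position when stateless clients check in anonymously, as in [4], and each reports one gradient. Whether the optimal finite-sum rate survives under this oracle has remained open, even when all the functions share a minimizer.

Our main observation is that the older gradient need not come from the right function. A wrong choice affects three terms in the convergence proof. Two of them are observable, so the algorithm can minimize them directly. The third involves the unknown minimizer, but it depends only on how often each stored gradient is used. Controlling it is an online load-balancing problem.

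### A. Related works

*1) Finite sums without indices:* Arjevani [5] proved that hiding the index forces $\Omega(n^2)$ calls in general. Arjevani, Daniely, Jegelka and Lin [6] asked whether variance reduction is possible without indices, and recovered the full gradient from $\widetilde O(n^2)$ calls by rounding empirical frequencies. With **two** points per call, they obtained $\widetilde O((n^2+n\sqrt\kappa)\log(1/\epsilon))$ and $\widetilde O(n^2+n\sqrt{LR^2/\epsilon})$. The corresponding lower bounds are $\widetilde\Omega(n^2+\sqrt{n\kappa}\log(1/\epsilon))$ and $\widetilde\Omega(n^2+\sqrt{nLR^2/\epsilon})$. With **one** point per call, their estimator and Nesterov's method give $\widetilde O(n^2\sqrt\kappa\log(1/\epsilon))$ and $\widetilde O(n^2\sqrt{LR^2/\epsilon})$. We know of no better general bounds for one point.

*2) Acceleration under interpolation:* If the functions share a minimizer, SGD needs $O(LR^2/\epsilon)$ calls [7], which is optimal when $n$ is unrestricted [8]. Acceleration is known under a strong growth condition [9], whose constant is not bounded in terms of $n$. It is also known for least squares [10], [11]. These results do not give $\sqrt{nLR^2/\epsilon}$ for general convex losses.

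*3) Algorithmic ingredients:* Our outer loop is of the type used in [12], [13]. The step against the worst member of a set of gradients is taken from accelerated multiobjective optimization [14]. Multiplicative prices are standard in online resource allocation [15]. Estimating a gradient difference at a random point of a segment appears in [16], where a Hessian oracle is available. The new components here are the use of priced matching as a control variate and a finite-difference estimator that works without identities.

### B. Contributions

- **Optimal complexity under interpolation:** PM-ASG needs $\widetilde O(n+\sqrt{nLR^2/\epsilon})$ calls. Together with SGD, this matches a lower bound that holds even if indices are revealed.
- **Optimal linear rate without interpolation:** For every strongly convex sum, the coefficient of $\log(1/\epsilon)$ drops from $n^2\sqrt\kappa$ to $n+\sqrt{n\kappa}$, at an additive cost of $\widetilde O(n^3+n^{5/2}\sqrt\kappa)$. This coefficient is optimal up to logarithms, and it also improves the two-point coefficient of [6].
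- **Improved general convex bound:** Without interpolation or strong convexity, $\widetilde O(n^2+n^{3/2}\sqrt{LR^2/\epsilon})$ calls suffice. We do not prove that this bound, or the additive cost above, is tight.

**Synopsis:** Table I collects the notation. Section II defines the model, Section III describes the method, and Section IV states the guarantees. Section V concludes, and the appendices contain the proofs.

**Table I: Notations**

| Notation | Description |
|---|---|
| $x^*$ | A minimizer of $F$ |
| $\Delta(x)$ | $F(x)-F(x^*)$ |
| $D(x,y)$ | $F(x)-F(y)-\langle\nabla F(y),x-y\rangle$ |
| $B(x)$ | $\langle\nabla F(x),x-x^*\rangle=\Delta(x)+D(x^*,x)$ |
| $\kappa,\ \Gamma$ | $L/\mu$ and $\ln(LR^2/\epsilon)$ |
| $\eta$ | The constant $1/40$ |

## II. Preliminaries

### A. Preliminaries of finite sums

Let $n\ge2$ and $F=\frac1n\sum_{i=1}^nf_i$, where each $f_i:\mathbb R^d\to\mathbb R$ is convex with an $L$-Lipschitz gradient. We are given $n,L,R$ and a point $x_0$ with $\|x_0-x^*\|\le R$, and we assume $\Gamma\ge1$. In the strongly convex case, $F$ is $\mu$-strongly convex for a known $\mu$. The sum *interpolates* if $\nabla f_i(x^*)=0$ for all $i$. We use the standard inequalities

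$$\|\nabla F(x)-\nabla F(y)\|^2\le\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2LD(x,y).\tag{1}$$

In convex statements, $\widetilde O$ hides powers of $\log(nLR^2/\epsilon)$. In strongly convex statements with failure probability $\delta$, it hides only powers of $\log(n\kappa\Gamma/\delta)$.

### B. Preliminaries of the anonymous oracle

**Definition 1.** On a query $x$, the *anonymous single-point oracle* draws a fresh uniform index $I\in[n]$ and returns only $\nabla f_I(x)$.

Complexity is the number of calls, with exact real arithmetic as in [6]. Repeating a query gives two primitives.

A *table* at $x$ is a list of $m$ replies $g_k=\nabla f_{i_k}(x)$. Let $m_i$ be the number of entries whose hidden index is $i$. The table is *balanced* if $m_i>0$ and $|m/(nm_i)-1|\le\eta$ for every $i$. By the Chernoff bound, some $m=O(n\log(n/\delta_0))$ makes it balanced with probability at least $1-\delta_0$.

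A *census* at $x$ is the following more expensive procedure.

**Lemma 1** ([6, Lemma 1]). *Make $\lceil2n^2\ln(2n/\delta_0)\rceil$ calls at $x$, and round the frequency of each distinct reply to the nearest multiple of $1/n$. With probability at least $1-\delta_0$, this recovers the multiset $\{\nabla f_i(x)\}_{i\in[n]}$, and hence $\nabla F(x)$.*

## III. PM-ASG: Priced-Matching Accelerated Stochastic Gradient

In Subsections A–C, $X$ is a closed ball of radius $R$ containing $x^*$. We fix a tolerance $0<\omega\le LR^2$ and write $\ell=\ln(8LR^2/\omega)$.

### A. The proposed outer loop

The method runs in epochs, with parameters $\beta$ and $M$. An epoch takes $w,z_0\in X$ and $\tau\in(0,1/2]$. A *rule* supplies a compact convex set $\mathcal G\ni\nabla F(w)$. At step $t$, it also supplies an estimate $\xi_t$ of $\nabla F(u_t)-\nabla F(w)$, where

$$u_t=w+\tau(z_t-w),\qquad z_{t+1}=\arg\min_{z\in X}\Big\{\max_{g\in\mathcal G}\langle g+\xi_t,z-w\rangle+\frac{\beta\tau}2\|z-z_t\|^2\Big\}.\tag{2}$$

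The epoch returns $(u_N,z_N)$, where $N\ge1$ is an independent geometric variable with mean $M$.

> **Algorithm 1: Outer loop**
>
> 1. **Input:** a point $x\in X$, an integer $K\ge1$, and a rule. Set $w=x$.
> 2. Repeat $\lceil3\ln M\rceil$ times: replace $w$ by the first output of an epoch on $(w,x,1/2)$.
> 3. Set $z=x$. For $k=0,\dots,K-1$, replace $(w,z)$ by the output of an epoch on $(w,z,3/(k+6))$.
> 4. **Return** $w$.

### B. The proposed matching rule

This rule uses a partition $\mathcal P$ of $[n]$ into groups of known sizes, such that the group of $I$ can be recognized from any reply at a point of $X$. Its *spread* is

$$\zeta=\max\{\|\nabla f_i(x^*)-\nabla f_j(x^*)\|:\ i,j\text{ in the same group}\}.$$

The algorithm does not know $\zeta$. Under interpolation we take the single group $[n]$, and $\zeta=0$. Set $\beta=16L$ and $M=1000m\ell$.

*1) Snapshot:* Draw a table $g_1,\dots,g_m$ at $w$. Let $\mathcal Q$ consist of all $q\in\mathbb R^m$ such that $|mq_k-1|\le\eta$ for every $k$, and the entries from each group $P$ have total weight $|P|/n$. Put $\mathcal G=\{\sum_kq_kg_k:q\in\mathcal Q\}$.

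*2) Matching:* At step $t$, make one call at $u_t$ and receive $a_t$. Among the entries in the group of $a_t$, choose $j_t$ to minimize $C_t(k)+p_{t,k}$, where

$$C_t(k)=\frac2\beta\|a_t-g_k\|^2+\langle g_k,u_t-w\rangle.\tag{3}$$

Set $\xi_t=a_t-g_{j_t}$.

*3) Pricing:* With $\lambda=\eta(1+\eta)/m$, the prices are

$$p_{0,k}=\tau\omega,\qquad p_{t+1,k}=(1-\lambda)\big(1+\eta\mathbf 1\{k=j_t\}\big)p_{t,k}.\tag{4}$$

### C. The proposed secant rule

This slower rule needs no partition. Set $\beta=16\ell L$, $M=n$ and $\Lambda=\lceil5n\ell e^\ell\rceil$. Take a census at $w$ and let $\mathcal G=\{\nabla F(w)\}$.

At step $t$, define $\gamma(r)=w+e^{-r}(u_t-w)$. Independently draw $r$ uniformly from $[0,\ell]$ and $h$ uniformly from $\{2^{-1},\dots,2^{-\Lambda}\}$. Draw a table at $\gamma(r)$ and one further reply $a$ at $\gamma(r+h)$. Let $g$ be the table entry nearest to $a$, and set $\xi_t=(\ell/h)(g-a)$.

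### D. Combining the rules

For strongly convex $F$, put $S=\lceil\Gamma\rceil$ and

$$R_s=3^{-s}R,\qquad\alpha=\frac{\delta}{8S(21\kappa)^2},\qquad\omega_s=\frac{\alpha\mu R_s^2}{80}.$$

Phase $s$ works on the ball $X_s$ with center $y_s$ and radius $R_s$, using tolerance $\omega_s$. To *solve* with a rule means to run Algorithm 1 $\lceil\log_2(2/\alpha)\rceil$ times with $K=\lceil\sqrt{108\beta/(\mu M)}\rceil$. The first run starts at $y_s$, and each later run starts at the preceding output.

> **Algorithm 2: PM-ASG for strongly convex sums**
>
> Set $y_0=x_0$. For $s=0,\dots,S-1$:
>
> 1. Draw a table at $y_s$ and join entries at distance at most $3LR_s$. The connected components define $\mathcal P_s$.
> 2. If $s=0$ or the number of groups has changed, obtain their sizes by a census at $y_s$. Otherwise keep the previous sizes.
> 3. Solve with the matching rule and $\mathcal P_s$, obtaining $y$.
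> 4. Draw a table at $y$ and pick one entry $g_P$ from each group. Let $\varrho$ be the largest distance between two entries of the same group.
> 5. If $\|\sum_P\frac{|P|}ng_P\|+\varrho\le\mu R_{s+1}$, set $y_{s+1}=y$. Otherwise obtain $y_{s+1}$ by solving with the secant rule.
>
> **Return** $y_S$.

## IV. Complexity Analysis

We first analyze one epoch, assuming that tables are balanced and censuses are correct. Appendix D accounts for their failure probabilities.

### A. Single-epoch guarantee

Let $e_t=\nabla F(u_t)-\nabla F(w)-\xi_t$ and $\vartheta=\max_{g\in\mathcal G}\langle g-\nabla F(w),x^*-w\rangle$. Define

$$\rho_t=\tau\vartheta+\tau\langle e_t,z_t-x^*\rangle+\frac{\|e_t\|^2}\beta-\frac12D(w,u_t).\tag{5}$$

**Definition 2.** A rule with $\beta\ge2L$ and $M\ge2$ is *$\bar\omega$-admissible* if, for every epoch input,

$$\mathbb E\sum_{t<N}\rho_t\le\tau M\big(B(w)/4+\bar\omega\big).$$

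The individual estimates may be strongly biased, since only their total effect is constrained.

**Lemma 2.** *With an $\bar\omega$-admissible rule, the output $\hat x$ of Algorithm 1 satisfies*

$$\mathbb E\Delta(\hat x)\le\frac{27\beta\|x-x^*\|^2}{MK^2}+5\bar\omega.$$

**Lemma 3.** *The matching rule is $(\omega+3\zeta R)$-admissible.*

**Lemma 4.** *The secant rule is $\omega$-admissible.*

*Proof:* See Appendices A, B and C, respectively. ∎

### B. Total oracle complexity

**Theorem 1** (Interpolation). *Suppose that the sum interpolates.*

*(a) A point with $\mathbb E\Delta(\hat x)\le\epsilon$ can be found with $\widetilde O(n+\sqrt{nLR^2/\epsilon})$ anonymous single-point calls.*

*(b) If $F$ is strongly convex, $\widetilde O((n+\sqrt{n\kappa})\Gamma)$ calls give $\Delta(\hat x)\le\epsilon$ with probability at least $1-\delta$.*

**Theorem 2** (Arbitrary sums).

*(a) A point with $\mathbb E\Delta(\hat x)\le\epsilon$ can be found with $\widetilde O(n^2+n^{3/2}\sqrt{LR^2/\epsilon})$ anonymous single-point calls.*

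*(b) If $F$ is strongly convex, Algorithm 2 gives $\Delta(\hat x)\le\epsilon$ with probability at least $1-\delta$, and its number of calls is*

$$\widetilde O\Big((n+\sqrt{n\kappa})\,\Gamma+(n^2+n^{3/2}\sqrt\kappa)\min\{n,\Gamma\}\Big).$$

*Proof:* Both theorems are proved in Appendix D. ∎

### C. Lower bounds

As in [3], part (a) below concerns algorithms whose queries and output lie in a ball of any fixed radius, independent of the dimension.

**Theorem 3.** *Consider a randomized algorithm making $T\ge1$ calls, even with the indices revealed.*

*(a) On some interpolating sum, $\mathbb E\Delta(\hat x)\ge\min\{n,4T\}LR^2/(8192T^2)$.*

*(b) On some sum with $d=1$, $\mu=R=1$ and $L=2$, we have $\Delta(\hat x)\ge\frac18(16n)^{-8T/n-8}$ with probability at least $1/2$.*

*Proof:* See Appendix E. ∎

**Corollary 1.** *The minimax complexity of interpolating convex sums under the anonymous single-point oracle is*

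$$\widetilde\Theta\Big(\min\Big\{\frac{LR^2}\epsilon,\sqrt{\frac{nLR^2}\epsilon}\Big\}\Big).$$

*Proof:* Theorem 3(a) gives the lower bound. If $n\le LR^2/\epsilon$, Theorem 1(a) matches it. Otherwise use projected SGD with step $1/(2L)$. By (1), a step from $x$ reduces the expected squared distance to $x^*$ by at least $\Delta(x)/(2L)$. The average of $T$ iterates therefore has expected error at most $2LR^2/T$. ∎

**Remark 1** (Optimality of the linear rate). For $\kappa>161n$ and initial error $\Delta_0>60\epsilon\sqrt{\kappa/n}$, Theorem 8 of [3] gives the lower bound $\Omega(\sqrt{n\kappa}\log(\frac{\Delta_0}\epsilon\sqrt{n/\kappa}))$, even when the algorithm chooses the indices. For every $\kappa\ge2$ and small $\epsilon$, Theorem 3(b) gives $\Omega(n\log(1/\epsilon)/\log n)$. The first term of Theorem 2(b) is thus optimal up to the hidden logarithms. An additive cost of order $n^2$ is unavoidable by [5].

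**Remark 2** (Unequal participation). Theorem 1 also holds for $F=\mathbb Ef_I$ when the indices have unknown probabilities, each at least $1/n$. In Appendix B, take $q_k^*=\mathbb P(I=i_k)/m_{i_k}$ and call the table balanced when $|mq_k^*-1|\le\eta$ and every index appears. The proof is otherwise unchanged.

**Remark 3** (Computational cost). Our bounds count oracle calls. The matching rule stores $\widetilde O(n)$ vectors and solves the convex program (2) at each step. The secant rule uses spacings as small as $2^{-\Lambda}$, so it relies on very precise replies. Theorem 1 uses neither that rule nor equality tests between replies.

## V. Conclusions

Accelerated variance reduction is possible when each sampled function is seen at one point and never identified. Priced matching determines the complexity of interpolating convex sums and the optimal linear rate for arbitrary strongly convex sums, up to logarithms. Two questions remain. One is whether the additive cost in Theorem 2(b) can be reduced to $\widetilde O(n^2)$. The other is whether $n^{3/2}$ in Theorem 2(a) can be replaced by $\sqrt n$.

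## Appendix A: Proof of Lemma 2

*One step.* Write $u^*=w+\tau(x^*-w)$, $Z_t=\|z_t-x^*\|^2$, $\varphi=D(\cdot,w)$ and $\Phi(x)=\max_{g\in\mathcal G}\langle g,x-w\rangle$. Since $\nabla F(w)\in\mathcal G$ and $\varphi$ is $L$-smooth,

$$F(u_{t+1})-F(w)\le\Phi(u_{t+1})+\varphi(u_t)+\langle\nabla\varphi(u_t),u_{t+1}-u_t\rangle+\tfrac L2\|u_{t+1}-u_t\|^2.$$

The objective in (2) is $\beta\tau$-strongly convex. Compare its minimizer with $x^*$, multiply by $\tau$, and use $\Phi(u_{t+1})=\tau\Phi(z_{t+1})$. This gives

$$\Phi(u_{t+1})+\langle\xi_t,u_{t+1}-u^*\rangle+\tfrac\beta2\|u_{t+1}-u_t\|^2\le\tau\Phi(x^*)+\tfrac{\beta\tau^2}2(Z_t-Z_{t+1}).$$

We combine these inequalities using $\nabla\varphi(u_t)=\xi_t+e_t$ and the relations

$$\varphi(u_t)+\langle\nabla\varphi(u_t),u^*-u_t\rangle=\tau D(x^*,w)-\tau D(x^*,u_t)-(1-\tau)D(w,u_t),$$

$$\Phi(x^*)+D(x^*,w)=\vartheta-\Delta(w),$$

$$\langle e_t,u_{t+1}-u^*\rangle-\tfrac{\beta-L}2\|u_{t+1}-u_t\|^2\le\tau\langle e_t,z_t-x^*\rangle+\|e_t\|^2/\beta.$$

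The first evaluates the tangent of $\varphi$ at $u^*=(1-\tau)w+\tau x^*$. The last is Young's inequality with $\beta\ge2L$. Since $\tau\le1/2$, we obtain

$$\Delta(u_{t+1})+\tau D(x^*,u_t)\le(1-\tau)\Delta(w)+\tfrac{\beta\tau^2}2(Z_t-Z_{t+1})+\rho_t.\tag{A.1}$$

*One epoch.* Regard the inner sequence as infinite and independent of $N$. For any nonnegative sequence $(Y_t)$ independent of $N$, the geometric law gives

$$\mathbb E\sum_{t<N}Y_{t+1}=M\,\mathbb EY_N,\qquad\mathbb E\sum_{t<N}Y_t\ge(M-1)\mathbb EY_N.$$

Sum (A.1), apply admissibility and divide by $M\ge2$:

$$\mathbb E\big[\Delta(u_N)+\tfrac\tau2D(x^*,u_N)\big]\le\big(1-\tfrac{3\tau}4\big)\Delta(w)+\tfrac\tau4D(x^*,w)+\tfrac{\beta\tau^2}{2M}(Z_0-\mathbb EZ_N)+\tau\bar\omega.\tag{A.2}$$

*All epochs.* Put $Z=\|x-x^*\|^2$ and $V=\mathbb E[\Delta(w)+D(x^*,w)/4]$. Initially $V\le B(x)\le LZ\le\beta Z/2$. By (A.2), each epoch of line 2 replaces $V$ by at most $\frac58V+\frac{\beta Z}{8M}+\frac{\bar\omega}2$. After that line, $V\le\beta Z/M+2\bar\omega$.

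In line 3, multiply (A.2) for epoch $k$ by $s_k^2$, where $s_k=(k+6)/3$. The resulting inequalities telescope, because $s_k^2-\frac34s_k\le s_{k-1}^2$ and $s_k/4\le s_{k-1}/2$. Hence

$$s_{K-1}^2\,\mathbb E\Delta(\hat x)\le\tfrac52V+\tfrac{\beta Z}{2M}+\bar\omega\sum_{k<K}s_k\le\tfrac{3\beta Z}M+5\bar\omega+Ks_{K-1}\bar\omega.$$

The claim follows from $s_{K-1}\ge\max\{2,K/3\}$. ∎

## Appendix B: Proof of Lemma 3

Condition on a balanced table and its hidden indices, and write $B=B(w)$. Define

$$q_k^*=\frac1{nm_{i_k}},\qquad c_k=\langle g_k-\nabla f_{i_k}(x^*),w-x^*\rangle.$$

Then $q^*\in\mathcal Q$ and $\sum_kq_k^*g_k=\nabla F(w)$, so $\nabla F(w)\in\mathcal G$. Convexity and smoothness give $0\le c_k\le4LR^2$. Moreover, $\sum_kq_k^*c_k=B$, and so

$$\sum_kc_k\le\frac{mB}{1-\eta}.\tag{B.1}$$

*The snapshot term.* For $q\in\mathcal Q$, the entries of $q-q^*$ are at most $2\eta/m$ in absolute value and sum to zero on each group. We may therefore subtract, within each group, the gradient at $x^*$ of one fixed member. It follows that

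$$\vartheta\le\frac{2\eta}m\sum_k(c_k+2\zeta R)\le\frac{2\eta}{1-\eta}B+4\eta\zeta R.\tag{B.2}$$

*The matching term.* Let $I_t$ be the index behind $a_t$, and let $\mathbb E_t$ condition on the history before this call. We have

$$e_t=(\nabla F(u_t)-a_t)+(g_{j_t}-\nabla F(w)),\qquad\tau(z_t-x^*)=(u_t-w)+\tau(w-x^*).$$

The first part of $e_t$ has conditional mean zero. The indices $i_{j_t}$ and $I_t$ lie in the same group, and $\mathbb E_t\nabla f_{I_t}(x^*)=0$. Thus

$$\mathbb E_t\langle g_{j_t}-\nabla F(w),w-x^*\rangle\le\mathbb E_tc_{j_t}-B+2\zeta R.$$

By (1), $\|e_t\|^2\le4LD(w,u_t)+2\|a_t-g_{j_t}\|^2$. Substituting into (5), with $\beta=16L$, gives

$$\mathbb E_t\rho_t\le\tau(\vartheta+2\zeta R-B+\mathbb E_tc_{j_t})+\mathbb E_tC_t(j_t)-\langle\nabla F(w),u_t-w\rangle-\tfrac14D(w,u_t).\tag{B.3}$$

Compare $j_t$ with a uniformly random entry $k$ satisfying $i_k=I_t$. This entry is an allowed choice, it has law $q^*$, and $g_k=\nabla f_{I_t}(w)$. Writing $\Pi_t=\sum_kp_{t,k}$, minimality of $j_t$ and (1) imply

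$$\mathbb E_t[C_t(j_t)+p_{t,j_t}]\le\tfrac14D(w,u_t)+\langle\nabla F(w),u_t-w\rangle+\tfrac{1+\eta}m\Pi_t.$$

By (4), $\Pi_{t+1}-\Pi_t\le\eta p_{t,j_t}-\lambda\Pi_t$. Equivalently, $\frac{1+\eta}m\Pi_t-p_{t,j_t}\le(\Pi_t-\Pi_{t+1})/\eta$. Therefore (B.3) yields

$$\mathbb E_t\rho_t\le\tau(\vartheta+2\zeta R-B)+\mathbb E_t\Big[\tau c_{j_t}+\frac{\Pi_t-\Pi_{t+1}}\eta\Big].\tag{B.4}$$

*The price term.* If entry $k$ is chosen $\nu_k$ times in the epoch, then $p_{N,k}=\tau\omega(1-\lambda)^N(1+\eta)^{\nu_k}$. Put $A_k=\tau c_k/\ln(1+\eta)$. The sum over $t<N$ of the bracket in (B.4) equals

$$\frac{m\tau\omega}\eta+\sum_k\Big(A_k\ln\frac{p_{N,k}}{\tau\omega}-\frac{p_{N,k}}\eta\Big)+N\ln\frac1{1-\lambda}\sum_kA_k.\tag{B.5}$$

For $A_k>0$, maximizing over $p_{N,k}>0$ bounds the $k$-th summand by $A_k\ln(\eta A_k/(\tau\omega))$. This is at most $A_k\ell$, since $\eta A_k\le2\tau c_k\le8\tau LR^2$. The bound $A_k\ell$ also holds when $A_k=0$.

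Let $\chi=(1+\eta)/(1-\eta)=41/39$. By (B.1) and $\ln(1+\eta)\ge\eta/(1+\eta)$, we have $\sum_kA_k\le\tau\chi mB/\eta$. Since $\lambda\le\eta$, we also have $\ln\frac1{1-\lambda}\le\frac\lambda{1-\eta}=\eta\chi/m$. Hence (B.5) is at most

$$\tau\big(m\omega/\eta+\chi m\ell B/\eta+\chi^2BN\big).$$

Finally, sum (B.4), using (B.2), the independence of $N$, and $\mathbb EN=M=1000m\ell$:

$$\frac1{\tau M}\mathbb E\sum_{t<N}\rho_t\le\Big(\frac2{39}+\chi^2-1+\frac{\chi}{25}\Big)B+3\zeta R+\omega.$$

The coefficient of $B$ is less than $0.2$. ∎

## Appendix C: Proof of Lemma 4

Condition on the history before step $t$, and drop the subscript $t$. Let $G_i(r)=\nabla f_i(\gamma(r))$ and $G=\frac1n\sum_iG_i$. These functions are $2LR$-Lipschitz on $r\ge0$.

Write $a=G_I(r+h)$. The correctly matched estimate would be $\xi^\circ=(\ell/h)(G_I(r)-a)$. The table contains $G_I(r)$, so $\|\xi\|\le\|\xi^\circ\|$.

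*Second moment.* The function $\psi(v)=\langle\nabla F(w+v(u-w)),u-w\rangle$ is nondecreasing, and integration by parts gives $\int_0^1v\,d\psi(v)=D(w,u)$. Apply $\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L\langle\nabla f_i(x)-\nabla f_i(y),x-y\rangle$, use $1-e^{-h}\le h$, and substitute $v=e^{-r}$. For each $h\le1/2$,

$$\mathbb E[\|\xi^\circ\|^2\mid h]\le\frac{\ell L}h\int_0^1\big(\psi(v)-\psi(ve^{-h})\big)dv\le\ell L\frac{e^h-1}h\int_0^1v\,d\psi(v)\le2\ell LD(w,u).$$

The middle inequality follows from Fubini's theorem. Together with (1), this gives $\mathbb E\|e\|^2\le8\ell LD(w,u)=\frac\beta2D(w,u)$.

*Bias.* We have

$$\mathbb E[\xi^\circ\mid h]=\frac1h\int_0^hG(r)\,dr-\frac1h\int_\ell^{\ell+h}G(r)\,dr.$$

This is within $2LR(h+e^{-\ell})$ of $\nabla F(u)-\nabla F(w)$, and $\mathbb Eh\le1/\Lambda$.

It remains to bound the effect of wrong matches. The nearest entry satisfies $\|g-G_I(r)\|\le2\|a-G_I(r)\|\le4LRh$. With $d_j=\|G_j(r)-G_I(r)\|$, we get

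$$\|\xi-\xi^\circ\|\le\ell\sum_{j=1}^n\frac{d_j}h\mathbf 1\Big\{\frac{d_j}h\le4LR\Big\}.$$

The numbers $d_j$ are independent of $h$. For each $j$, the sum of its term over all dyadic $h$ is a geometric series bounded by $8LR$. Hence $\mathbb E\|\xi-\xi^\circ\|\le8LRn\ell/\Lambda$, and

$$\|\mathbb Ee\|\le2LR\big(e^{-\ell}+(1+4n\ell)/\Lambda\big)\le4LRe^{-\ell}=\frac\omega{2R}.$$

Since $\vartheta=0$ and $\|z-x^*\|\le2R$, (5) gives $\mathbb E\rho_t\le\tau\omega$ at every step. Summing over $t<N$ proves the lemma. ∎

## Appendix D: Proofs of Theorems 1 and 2

*Failure events and cost per epoch.* We analyze an ideal run in which any failed table or census is replaced by a valid one. Lemmas 2–4 apply to this run. Its number of epochs is bounded in advance by a polynomial in the parameters whose logarithms $\widetilde O$ hides.

An epoch has $N\le1+M\ln(1/\delta_0)$ except with probability $\delta_0$. Choose $\delta_0$ inverse polynomially small in the same parameters. By a union bound, except with probability $\delta/2$, all epochs obey this length bound and no primitive fails. On this event, the real and ideal runs coincide, a matching epoch costs $\widetilde O(n)$ calls, and a secant epoch costs $\widetilde O(n^2)$. The real run returns $x_0$ if it meets an undefined step or exceeds the budget derived below.

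*Parts (a).* Run Algorithm 1 from $x_0$, on the ball centered there, with

$$\omega=\frac\epsilon{20},\qquad K=\Big\lceil\sqrt{\frac{108\beta R^2}{M\epsilon}}\Big\rceil,\qquad\delta=\frac\epsilon{2LR^2}.$$

Use the matching rule with one group for Theorem 1, and the secant rule for Theorem 2. By Lemmas 2–4, the ideal run has expected error at most $\epsilon/2$. Since $\Delta\le2LR^2$ on the ball, failures add at most $\epsilon/2$. In both cases there are $\widetilde O(1+\sqrt{LR^2/(n\epsilon)})$ epochs. Multiplying by the cost per epoch gives the two bounds.

*Accuracy of one solve.* Suppose that $x^*\in X_s$ and the rule is $2\omega_s$-admissible. By Lemma 2 and strong convexity, one run of Algorithm 1 takes squared distance $Z$ to at most $Z/2+20\omega_s/\mu$ in expectation. A solve therefore ends with

$$\mathbb E\|y-x^*\|^2\le\alpha R_s^2/2+40\omega_s/\mu=\alpha R_s^2.$$

By Markov's inequality, with conditional probability at least $1-\delta/(8S)$,

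$$\|y-x^*\|\le r_s:=\frac{R_s}{21\kappa}\le R_{s+1}.\tag{D.1}$$

A solve has $\widetilde O(1+\sqrt{\kappa/n})$ epochs. It costs $\widetilde O(n+\sqrt{n\kappa})$ with the matching rule and $\widetilde O(n^2+n^{3/2}\sqrt\kappa)$ with the secant rule.

*Theorem 1(b).* In every phase, solve with the one-group matching rule and accept the result. By (D.1) and a union bound, $\Delta(y_S)\le LR_S^2/2\le\epsilon$ with the required probability.

*Theorem 2(b).* We maintain the invariant $x^*\in X_s$, in four steps.

1) *The partitions are usable.* A reply at a point of $X_s$ is within $LR_s$ of $\nabla f_I(y_s)$. It is more than $2LR_s$ from every gradient at $y_s$ in another group. The nearest entry of the table at $y_s$ therefore identifies its group.

   Since $y_{s+1}\in X_s$, two indices joined at phase $s+1$ have gradients at $y_s$ within $3LR_{s+1}+2LR_s=3LR_s$. Thus $\mathcal P_{s+1}$ refines $\mathcal P_s$. If the number of groups is unchanged, the partitions are equal, and the preceding table tells which size belongs to which group. Line 2 consequently takes at most $\min\{n,S\}$ censuses.

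2) *Acceptance is sound.* Every $\nabla f_i(y)$ is within $\varrho$ of its group's representative. The quantity tested in line 5 therefore bounds $\|\nabla F(y)\|$. By strong convexity, acceptance implies $\|y-x^*\|\le R_{s+1}$. After a rejection, Lemma 4 and (D.1) preserve the invariant.

3) *Regular phases are accepted.* Let $\zeta_s$ be the spread of $\mathcal P_s$. Call the phase *regular* if $3\zeta_sR_s\le\omega_s$, a condition fixed before line 3. In such a phase, Lemma 3 gives (D.1) for the matching solve. Also $\zeta_s\le Lr_s$, so $\varrho\le3Lr_s$. The tested quantity is then at most $\|\nabla F(y)\|+2\varrho\le7Lr_s=\mu R_{s+1}$.

4) *Few phases are irregular.* Two members of a group are connected by at most $n-1$ edges, so
$$\zeta_s\le3(n-1)LR_s+2LR_s\le3nLR_s.$$
Let $J=\lceil\log_3(720n\kappa/\alpha)\rceil$. If $\mathcal P_{s+J}=\mathcal P_s$, then $\zeta_s=\zeta_{s+J}\le\alpha\mu R_s/240$, and phase $s$ is regular. Every irregular phase is thus among the last $J$, or is followed by a strict refinement within $J$ phases. There are at most $n-1$ strict refinements, and hence at most $nJ$ irregular phases.

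We use (D.1) at most $2S$ times, with total failure probability at most $\delta/4$. Outside the failure events, $\Delta(y_S)\le\epsilon$, and there are $S$ matching solves and at most $\min\{S,nJ\}$ secant solves. Adding their costs and those of the tables and censuses proves the bound. ∎

## Appendix E: Proof of Theorem 3

*Part (a).* We use independent copies of a chain function with an insensitive zone, following [3]. Put

$$b=\min\{n,4T\},\qquad k=\lfloor4T/b\rfloor,\qquad a=\frac R{\sqrt{b(k+1)}},\qquad c=\frac a{4(k+1)}.$$

For uniformly random orthonormal $v_1,\dots,v_{k+1}\in\mathbb R^{d'}$, let $y_0=a$, $y_j=\langle v_j,x\rangle$, and

$$\phi(x)=\frac L8\sum_{j=1}^{k+1}(y_{j-1}-y_j-c)_+^2.$$

This function is convex and $L$-smooth. It vanishes at $a\sum_jv_j$, which has norm $R/\sqrt b$. Place $b$ independent copies on separate coordinate blocks. Assign each copy to $\lfloor n/b\rfloor$ components, and set the remaining components to zero. The sum interpolates at a point of norm $R$, and we take $x_0=0$.

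Fix a block. By Markov's inequality, it receives at most $k$ calls with probability at least $3/4$. Condition on such an index sequence, on the other blocks, and on the algorithm's coins. Treat the output as a final query to this block.

Consider the run in which the block's $s$-th query is answered using only the first $s$ terms of $\phi$. That query depends only on $v_1,\dots,v_{s-1}$. If queries have norm at most $R'$, it satisfies $\mathbb Ey_j^2\le R'^2/(d'-k)$ for each $j\ge s$. For large $d'$, with probability at least $3/4$, all these coordinates have $|y_j|\le c/2$.

On this event the omitted terms and their gradients vanish, so this run equals the true run. At the output, the $k+1$ arguments in $\phi$ sum to at least $a-c/2-(k+1)c\ge a/2$. By Cauchy–Schwarz, $\phi\ge La^2/(32(k+1))$.

Each block has this error with probability at least $1/2$, and the blocks have total weight at least $1/2$ in $F$. Since $k+1\le8T/b$,

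$$\mathbb E\Delta(\hat x)\ge\frac{LR^2}{128b(k+1)^2}\ge\frac{bLR^2}{8192T^2}.$$

Averaging over the random frames gives a fixed instance with this bound.

*Part (b).* A bound of this order for a restricted class of methods appears in [17]; we give a direct proof for our oracle. Draw independent uniform signs $\sigma_1,\sigma_2,\dots$, and define

$$r_j=(16n)^{-j},\qquad c_0=0,\qquad c_{j+1}=c_j+\frac{\sigma_{j+1}r_j}{8n},\qquad W_j=[c_j-r_j,c_j+r_j].$$

The intervals are nested, and the two possibilities for $W_{j+1}$ are disjoint. Let $x^*=\lim_jc_j$.

Set $\psi(c_j\pm r_j)=-nc_j\pm r_j/2$, and interpolate linearly between consecutive endpoints. Extend $\psi$ by constants outside $W_0$ and by continuity at $x^*$. Each linear piece at level $j$ rises by between $11r_j/32$ and $5r_j/8$, over a length of at least $13r_j/16$. Thus $\psi$ is nondecreasing and 1-Lipschitz.

Let $f_i'(x)=x$ for $i<n$, and $f_n'(x)=x+\psi(x)$. Since $\psi(x^*)=-nx^*$, the point $x^*$ minimizes $F$.

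Outside $W_j$, the function $\psi$ depends only on $\sigma_1,\dots,\sigma_j$. Whenever index $n$ is drawn, reveal further signs until the query lies outside the last known interval. Do the same for the output. By disjointness, each such operation reveals at most two new signs in expectation.

The total number $H$ of revealed signs therefore has mean at most $2T/n+2$. So $H\le4T/n+4$ with probability at least $1/2$. As $\hat x\notin W_H$ and $x^*\in W_{H+1}$, we have $|\hat x-x^*|\ge r_H/2$, and hence $\Delta(\hat x)\ge r_H^2/8$. Averaging over the signs gives a fixed instance. ∎
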